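\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def \bR {{\mathbb R}}
\def \cX {{\mathcal X}}
\def \cV {{\mathcal V}}
\def \be {{\boldsymbol e}}
\def \bb {{\boldsymbol b}}
\def \bg {{\boldsymbol g}}
\def \bh {{\boldsymbol h}}
\def \bp {{\boldsymbol p}}
\def \bu {{\boldsymbol u}}
\def \bv {{\boldsymbol v}}
\def \bw {{\boldsymbol w}}
\def \bx {{\boldsymbol x}}
\def \by {{\boldsymbol y}}
\def \bz {{\boldsymbol z}}
\def \bA {{\boldsymbol A}}
\def \bB {{\boldsymbol B}}
\def \bE {{\boldsymbol E}}
\def \bH {{\boldsymbol H}}
\def \bI {{\boldsymbol I}}
\def \bM {{\boldsymbol M}}
\def \bP {{\boldsymbol P}}
\def \bX {{\boldsymbol X}}
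\def \bY {{\boldsymbol Y}}
\def \bsig {{\boldsymbol \sigma}}
\def \bmu {{\boldsymbol \mu}}
\def \bth {{\boldsymbol \theta}}
\def \bGam {{\boldsymbol \Gamma}}
\def \bOm {{\boldsymbol \Omega}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{The proximal operator of the $q$-th power of the $\ell_1$-norm can have exponentially many points in a nearly Euclidean metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $0<q<1$, Lin, Chen, Feng and Liu confined the proximal points of $\|\cdot\|_1^q$ on $\bR^n$ to a list of at most $n+1$ vectors. This note determines how far such a description extends to a metric $\bH$ with $\|\bH-\bI\|\le\delta<1$. For every $q\in(0,1)$ and $n\ge4/q$, we construct an example with at least $2^{\lfloor\delta^2n/30\rfloor}$ proximal points, all of them exact global minimizers. We also show that there are never more than $(n+1)2^{O(\delta^2n)}$. Hence, for fixed $q$, lists of polynomial length suffice exactly when $\delta=O(\sqrt{\log n/n})$. The ties depend on the power law: for each $n$, an arbitrarily small concave perturbation of the penalty reduces the count to $O(n^2)$ in every metric. For rational $q$, we compare the optimal value with a given number in time $2^{O(\delta^2n)}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent has the optimal order when $\delta^2n$ grows regularly and faster than $\log n$.
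\end{abstract}

\end{frontmatter}

\section{Introduction}

In many regression and recovery problems the variables form groups, few groups are active, and an active group may itself be sparse. Given a partition $\mathcal G_1,\dots,\mathcal G_r$ of the variables and $0<q<1$, a standard model for this situation is
\begin{equation}\label{Model}
\min_{\bx}\ \frac12\|\bA\bx-\bb\|_2^2+\lambda\sum_{i=1}^r\|\bx_{\mathcal G_i}\|_1^q .
\end{equation}
It is known as the group bridge \cite{Huang2009} or as $\ell_{1,q}^q$ regularization \cite{Hu2017}. Proximal methods for \eqref{Model} treat one group at a time, so they rest on the proximal operator of $\|\cdot\|_1^q$ on $\bR^n$, where $n$ is the size of a group. The scalar case is treated in \cite{Chen2016,Shen2026}, and the convex powers $q>1$ in \cite{Prater2023}. For $0<q<1$, Lin, Chen, Feng and Liu \cite[Theorem 3.1]{Lin2024} corrected formulas of \cite{Hu2017} and showed that the proximal points lie in a list of at most $n+1$ vectors, one for each sparsity level.

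Their result concerns the Euclidean metric. For a symmetric positive definite matrix $\bH$ and $\nu>0$, put
\begin{equation}\label{ProxDef}
\begin{split}
\prox^{\bH}_{\nu\|\cdot\|_1^q}(\by)&:=\arg\min_{\bu\in\bR^n}J(\bu),\\
J(\bu)&:=\nu\|\bu\|_1^q+\tfrac12(\bu-\by)^\top\bH(\bu-\by).
\end{split}
\end{equation}
Exact minimization of \eqref{Model} over one group with linearly independent columns is of this form, with $\bH$ their Gram matrix. Such operators are also the basic step of variable metric methods; see \cite{Becker2019} for convex penalties. It is natural to ask how far $\bH$ may move from $\bI$ before a short list of candidates ceases to exist.

The closest earlier work concerns the Lasso path, on which all minimizers of $J$ lie. Mairal and Yu \cite{Mairal2012} showed that it can have $(3^n+1)/2$ segments, using a design with ever shorter columns. Li and Singer \cite{Li2018} proved a polynomial bound for randomly perturbed designs. On the computational side, \eqref{Model} is strongly NP-hard when the groups are singletons \cite{Chen2014}, and quadratic programming with one negative eigenvalue is NP-hard \cite{Pardalos1991}, even on a simplex \cite{StQP2026}.

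These results do not say how large the set \eqref{ProxDef} can be. With many groups, exponentially many minimizers arise trivially as a Cartesian product. With one group, distinct minimizers have distinct $\ell_1$-norms, and each tie between them is one more equation on only $O(n^2)$ data. We are not aware of an earlier superpolynomial lower bound in this case.

Let $N_q(n,\delta)$ be the largest cardinality of \eqref{ProxDef} over all $\by$, $\nu$ and $\bH$ with $\|\bH-\bI\|\le\delta$ in the spectral norm. We prove that, for $0<\delta<1$ and $n\ge4/q$,
\[
2^{\lfloor\delta^2n/30\rfloor}\ \le\ N_q(n,\delta)\ \le\ (n+1)\,2^{(1+C_0\sqrt\delta)\delta^2n},
\]
where $C_0$ is an absolute constant. The lower bound is the main contribution. It satisfies exponentially many tie equations at once by using the identity $(ab)^q=a^qb^q$.

The construction borrows several ideas. Repeated folding of an interval is familiar from deep networks \cite{Telgarsky2016}. Energies with geometrically decreasing weights were used to simulate networks and circuits in \cite{Xie2003,Fearnley2024}. Ben-Tal and Nemirovski \cite{BenTal2001} used the symmetries of the circle to describe a regular $2^k$-gon by $O(k)$ inequalities, and the scaling symmetry of the power function plays a similar role here.

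Section \ref{Sec2} collects the properties of \eqref{ProxDef} that give the upper bound, and two tools for building examples. Section \ref{Sec3} contains the main theorem and the example, and shows that the example cannot survive a generic perturbation of the penalty. Section \ref{Sec4} treats the cost of computation, and Section \ref{Sec5} concludes.

\section{Preliminaries}\label{Sec2}

Throughout, $0<q<1$, $0<\delta<1$ and $[n]:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. These operations, inequalities, and the function $\sign$ with $\sign(0)=0$ apply to vectors componentwise. The all-ones vector is ${\bf 1}$, and $\be_1$ is the first coordinate vector. The coefficients of a polynomial include its constant term, and bounds on coefficients refer to absolute values.

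\subsection{General properties of the proximal operator}

For $c>0$, define the Lasso solution
\[
\bu(c):=\arg\min_{\bu}\ \tfrac12(\bu-\by)^\top\bH(\bu-\by)+c\|\bu\|_1 .
\]
It is characterized by
\begin{equation}\label{KKT}
\bH(\by-\bu(c))\in c\,\partial\|\cdot\|_1(\bu(c)).
\end{equation}
We use the following standard facts \cite[Lemmas 1 and 2]{Mairal2012}. The map $\bu(\cdot)$ is continuous. For a sign pattern $\bsig\in\{-1,0,1\}^n$ with support $S$, the set $I_\bsig:=\{c>0:\sign\bu(c)=\bsig\}$ is an interval, possibly empty or a point. On this interval,
\begin{equation}\label{Segment}
\bu_S(c)=\bH_{SS}^{-1}\big((\bH\by)_S-c\,\bsig_S\big),\qquad \|\bu(c)\|_1=b_\bsig-c\,s_\bsig,
\end{equation}
where $s_\bsig:=\bsig_S^\top\bH_{SS}^{-1}\bsig_S$ and $b_\bsig:=\bsig_S^\top\bH_{SS}^{-1}(\bH\by)_S$. Let $\Sigma$ be the set of patterns with $I_\bsig\ne\emptyset$. It contains ${\bf 0}$, because $\bu(c)={\bf 0}$ for $c\ge\|\bH\by\|_\infty$.

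\begin{proposition}\label{Candidates}
Let $\bar\bu\ne{\bf 0}$ be a local minimizer of $J$, with $\bsig:=\sign\bar\bu$ and $a:=\|\bar\bu\|_1$. Then $\bar\bu=\bu(\nu qa^{q-1})$, and $a$ is the largest positive root of
\begin{equation}\label{Scalar}
a+\nu q\,s_\bsig\,a^{q-1}=b_\bsig .
\end{equation}
In particular, $J$ has at most $|\Sigma|$ local minimizers.
\end{proposition}
\begin{proof}
Put $c:=\nu qa^{q-1}$. By concavity, $\nu\|\bu\|_1^q\le\nu a^q+c(\|\bu\|_1-a)$, with equality at $\bar\bu$. So $\bar\bu$ is a local minimizer of the convex Lasso objective, that is, $\bar\bu=\bu(c)$. Now \eqref{Segment} gives \eqref{Scalar}.

The second derivative of $J$ at $\bar\bu$ in the direction $\bH_{SS}^{-1}\bsig_S$ is nonnegative and equals $s_\bsig(1-\nu q(1-q)s_\bsig a^{q-2})$. Hence the left side of \eqref{Scalar} has a nonnegative derivative at $a$. It is strictly convex, so there is no larger root.
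\end{proof}

For $\bH=\bI$, the number $s_\bsig$ is the sparsity and \eqref{Scalar} is the equation of \cite[Lemma 2.9]{Lin2024}. For other metrics, many patterns can share one sparsity level.

\subsection{Sign patterns of a given sparsity}

In this subsection, $\bE:=\bI-\bH$ satisfies $\|\bE\|\le\delta$, and $K:=\delta^2n$. Put
\[
\bw(c):=\bu(c)+\bH(\by-\bu(c))=\bH\by+\bE\bu(c).
\]
By \eqref{KKT}, $u_i(c)=\sign(w_i(c))(|w_i(c)|-c)_+$. We identify the pattern $\bsig(c):=\sign\bu(c)$ with the set
\[
T(c):=\{(i,\varsigma)\in[n]\times\{\pm1\}:\varsigma u_i(c)>0\}=\{(i,\varsigma):\varsigma w_i(c)>c\}.
\]

\begin{lemma}\label{Backward}
If $0<c_1<c_2$, then $|T(c_2)\setminus T(c_1)|<K$.
\end{lemma}
\begin{proof}
Let $\Delta\bu:=(\bu(c_2)-\bu(c_1))/(c_2-c_1)$, and define $\Delta\bw$ likewise. Since $\Delta\bw=\bE\Delta\bu$, the numbers $\varphi_i:=(\Delta w_i)^2-\delta^2(\Delta u_i)^2$ have a nonpositive sum. The formula for $u_i(c)$ gives $|\Delta u_i|\le|\Delta w_i|+1$, so
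\[
\varphi_i\ge\min_{t\in\bR}\big(t^2-\delta^2(t+1)^2\big)=-\frac{\delta^2}{1-\delta^2}.
\]
If $(i,\varsigma)\in T(c_2)\setminus T(c_1)$, then $\varsigma\Delta u_i>0$, and $\varsigma(\Delta w_i-\Delta u_i)\ge1$ by \eqref{KKT}. Hence $\varphi_i>1$. If there are $j\ge1$ such pairs, it follows that $j<(n-j)\delta^2/(1-\delta^2)$, which is $j<\delta^2n$.
\end{proof}

\begin{proposition}\label{Count}
There is an absolute constant $C_0$ such that, for each $s\in\{0,\dots,n\}$, at most $2^{(1+C_0\sqrt\delta)K}$ patterns in $\Sigma$ have exactly $s$ nonzero entries.
\end{proposition}
\begin{proof}
For $\delta>1/4$, the trivial bound $3^n$ suffices once $C_0\ge50$. Let $\delta\le1/4$, and assume that some pattern has size $s$. Choose one parameter for each such pattern, and let $c_-$ and $c_+$ be the smallest and the largest of them.

Take $c\in[c_-,c_+]$. Lemma \ref{Backward} gives $|T(c)\setminus T(c_-)|\le K$ and $|T(c)|\ge|T(c_+)|-K=s-K$. Therefore $|T(c_-)\setminus T(c)|\le2K$, and
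\[
\|\bsig(c)-\bsig(c_-)\|^2\le2\,|T(c)\,\triangle\,T(c_-)|\le6K .
\]
For all but finitely many $c$ we have $\bu'=\bP\bw'-\bsig$, where $\bP$ is the coordinate projection onto the support. Thus $\bw'=\bE\bP\bw'-\bE\bsig$. This gives $\|\bw'\|\le2\sqrt K$, and then $\|\bw'+\bE\bsig\|\le2\delta\sqrt K$. With $\bg:=-\bE\bsig(c_-)$, we obtain $\|\bw'-\bg\|\le(2+\sqrt6)\delta\sqrt K$. Integration yields
\begin{equation}\label{Velocity}
\Big\|\frac{\bw(c_2)-\bw(c_1)}{c_2-c_1}-\bg\Big\|\le5\delta\sqrt K\qquad(c_-\le c_1<c_2\le c_+).
\end{equation}

Let $U:=\{(i,\varsigma):\varsigma g_i\ge1-\sqrt\delta\}$. Since $\|\bg\|^2\le K$, we have $|U|\le K/(1-\sqrt\delta)^2$. Divide the patterns of size $s$ into at most $2^{|U|}$ classes according to their intersection with $U$. In one class, let $T(c_1)$ be the member with the smallest chosen parameter, and let $T(c_2)$ be any other member. A pair $(i,\varsigma)\in T(c_2)\setminus T(c_1)$ lies outside $U$ and satisfies $\varsigma(w_i(c_2)-w_i(c_1))>c_2-c_1$. So the $i$-th entry of the vector in \eqref{Velocity} exceeds $\sqrt\delta$ in absolute value. It follows that
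\[
|T(c_1)\setminus T(c_2)|=|T(c_2)\setminus T(c_1)|\le K_1:=25\delta K .
\]
As $0<K_1\le2n$, the class has at most $\big(\sum_{j\le K_1}\binom{2n}{j}\big)^2\le(2en/K_1)^{2K_1}$ members. The binary logarithm of the number of patterns is therefore at most
\[
\frac{K}{(1-\sqrt\delta)^2}+50\,\delta K\log_2\frac{2e}{25\delta^3}\le(1+C_0\sqrt\delta)K
\]
for a suitable $C_0$.
\end{proof}

\subsection{Reduction to a problem on an orthant}

The examples use $\nu:=1/(nq(1-q))$. For this value, the Taylor remainder of order two of the penalty at $1$ is
\[
R(t):=\nu(1+t)^q-\nu-\nu qt+\frac{t^2}{2n},\qquad t\ge-1 .
\]
We have $R(0)=R'(0)=0$ and $R''(t)=(1-(1+t)^{q-2})/n$. Hence $t\mapsto R(t_+)$ is convex and nondecreasing on $\bR$, and
\begin{equation}\label{Rplus}
0<R'(t)\le t^2,\qquad 0<R(t)\le t^3\qquad(t>0).
\end{equation}
For $0\le a\le1$, the binomial series reads $(1-a)^q=1-qa-\sum_{j\ge2}\kappa_ja^j$, with $\kappa_j\ge0$ and $\sum_{j\ge2}\kappa_j=1-q$. Consequently,
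\begin{equation}\label{Rminus}
R(t)\ge-\nu(1-q)t^2=-\frac{t^2}{nq}\qquad(-1\le t\le0).
\end{equation}
The positive number $nR(1)$ depends only on $q$. So we may fix a rational $\gamma_q\in(0,q/8]$, independent of $n$, such that
\begin{equation}\label{GammaDef}
\max\Big\{nR(1),\ \frac{t^2}2-\frac{t}{1-q}\Big\}\ge2\gamma_q(1+t^2)\qquad(t\in\bR).
\end{equation}

\begin{lemma}\label{Embed}
Let $n\ge4/q$, $1\le m\le n-2$ and $\nu=1/(nq(1-q))$. Let $\Pi$ be a polynomial of degree at most two on $\bR\times\bR^m$ with coefficients at most $\gamma_qn^{-3}$, and put
\[
\Psi(t,\bv):=R(t_+)+\tfrac12\|\bv\|^2+\Pi(t,\bv).
\]
Then there are $\bH$, $\by$ and $J_0\in\bR$ with $\|\bH-\bI\|^2\le(m+1)/n$ such that the following assertions hold.
\begin{itemize}
\item[(i)] If $\bv\ge{\bf 0}$ and $t\ge\|\bv\|_1$, then some $\bu$ with $\|\bu\|_1=1+t$ satisfies $J(\bu)-J_0=\Psi(t,\bv)$.
\item[(ii)] For every $\bu\in\bR^n$, $J(\bu)-J_0\ge\inf\{\Psi(t,\bv):t\in\bR,\ \bv\ge{\bf 0}\}$.
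\end{itemize}
If $q$ and $\Pi$ are rational, then $\bH,\by,J_0$ are rational and computable in time polynomial in $n$ and their bit length.
\end{lemma}
\begin{proof}
Write $\bu=(\be_1+\bh,\bv)$ with $\bh\in\bR^{n-m}$, and put $t:={\bf 1}^\top\bu-1$. Let $\bar h$ be the mean of the entries of $\bh$. Define
\[
Q(\bu):=\frac{t^2}{2n}-\nu qt+\tfrac12\|\bh-\bar h{\bf 1}\|^2+\tfrac12\|\bv\|^2+\Pi(t,\bv),\qquad \bH:=\nabla^2Q .
\]
Write $\Pi=\frac12(1,t,\bv)^\top\bGam(1,t,\bv)$ with $\bGam$ symmetric. Then $\eta:=\|\bGam\|\le2\gamma_qn^{-2}$.

If $\Pi=0$, then $\bH-\bI$ is the difference of the orthogonal projections onto ${\bf 1}_n$ and $({\bf 1}_{n-m},{\bf 0})$. Its norm is the sine of the angle between these vectors, namely $\sqrt{m/n}$. The term $\Pi$ adds at most $(n+1)\eta\le1/(2n)$. Thus $\|\bH-\bI\|\le\sqrt{(m+1)/n}<1$.

Let $\by$ be the minimizer of $Q$, and let $J_0:=\nu-Q(\by)$. The claim about rational data is then clear. With $\bar t:=\|\bu\|_1-1=t+2\|\bu_-\|_1$, we have
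\begin{equation}\label{Decomp}
J(\bu)-J_0=G(t,\bar t)+\tfrac12\|\bh-\bar h{\bf 1}\|^2+\tfrac12\|\bv\|^2+\Pi(t,\bv),
\end{equation}
where
\[
G(t,\bar t):=\frac{t^2}{2n}-\nu qt+\nu(1+\bar t)^q-\nu=R(\bar t)+(\bar t-t)\Big(\nu q-\frac{t+\bar t}{2n}\Big).
\]
Assertion (i) follows by taking $\bh=\frac{t-\|\bv\|_1}{n-m}{\bf 1}$. For (ii), note that $\nu q\ge(1+q)/n$, and distinguish two cases.

{\em Case 1: $\bar t\le1$.} Then $|t|\le3$ and $G(t,\bar t)\ge R(\bar t)+\frac{2q}n\|\bv_-\|_1$. If $\bar t<0$, then $h_1-h_2=u_1-u_2-1\le\bar t$. By \eqref{Rminus} and $nq\ge4$, this gives
\[
\tfrac12\|\bh-\bar h{\bf 1}\|^2\ge\tfrac14(h_1-h_2)^2\ge\tfrac14\bar t^{\,2}\ge-R(\bar t).
\]
For either sign of $\bar t$, we can now use $R(\bar t_+)\ge R(t_+)$ to obtain
\begin{equation}\label{CaseOne}
G(t,\bar t)+\tfrac12\|\bh-\bar h{\bf 1}\|^2\ge R(t_+)+\tfrac{2q}n\|\bv_-\|_1 .
\end{equation}
Let $\bv^*$ minimize the strongly convex function $\frac12\|\cdot\|^2+\Pi(t,\cdot)$ on the nonnegative orthant, and let $\bmu$ be its gradient at $\bv^*$. Then $\bmu\ge{\bf 0}$ and $\bmu^\top\bv^*=0$. Hence
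\[
\|\bmu\|^2+\|\bv^*\|^2=\|\nabla_\bv\Pi(t,\bv^*)\|^2\le\eta^2(10+\|\bv^*\|^2),
\]
so $\|\bmu\|\le4\eta\le2q/n$. By convexity,
\[
\tfrac12\|\bv\|^2+\Pi(t,\bv)\ge\tfrac12\|\bv^*\|^2+\Pi(t,\bv^*)-\tfrac{2q}n\|\bv_-\|_1 .
\]
Adding \eqref{CaseOne} gives $J(\bu)-J_0\ge\Psi(t,\bv^*)$.

{\em Case 2: $\bar t>1$.} The function $G$ increases in its second argument. If $t\ge1$, then $G(t,\bar t)\ge R(t)\ge R(1)$. If $t<1$, then $G(t,\bar t)\ge G(t,1)\ge R(1)$. Also $nG(t,\bar t)\ge t^2/2-t/(1-q)$. Moreover, $\frac12\|\bv\|^2+\Pi\ge-\frac\eta2(1+t^2)$. By \eqref{GammaDef} and \eqref{Decomp},
\[
J(\bu)-J_0\ge\Big(\frac{2\gamma_q}n-\frac\eta2\Big)(1+t^2)\ge\frac\eta2\ge\Psi(0,{\bf 0}),
\]
which proves (ii).
\end{proof}

\subsection{Circuits and their energies}

Let $\bz=(x,\bp)$, where $x\in\bR$ and $\bp=(p_1^+,p_1^-,\dots,p_g^+,p_g^-)$. A {\em circuit} with $g$ gates is a list of affine functions $\xi_1,\dots,\xi_{g+1}$ of $\bz$ in which $\xi_j$ involves only $x$ and the $p_i^\pm$ with $i<j$. For $j\le g$, we call $\xi_j$ the input of gate $j$, and $p_j^+$, $p_j^-$ its positive and negative outputs.

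The {\em run} $\bz(x)$ is defined recursively by $p_j^\pm=(\xi_j)_\pm$. The {\em value} of the circuit is $F(x):=\xi_{g+1}(\bz(x))$. For $\epsilon>0$, its {\em energy} is the quadratic polynomial
\[
W(\bz):=\sum_{j=1}^g\epsilon^{2j}\Big[\tfrac12(p_j^+-p_j^--\xi_j)^2+p_j^+p_j^-\Big]+\tfrac12\epsilon^{2g+2}\xi_{g+1}^2 .
\]
Every term is nonnegative when $\bp\ge{\bf 0}$, and $W(\bz(x))=0$ when $F(x)=0$.

\begin{lemma}\label{Energy}
Suppose that the coefficients of all $\xi_j$ are at most $\Lambda\ge1$. Let $0<\epsilon\le1/\Lambda$, $0<\omega\le1$ and $D:=2((1+\Lambda)/\epsilon)^{g+1}$.
\begin{itemize}
\item[(i)] If $\bz=(x,\bp)$ with $\bp\ge{\bf 0}$, then $\|\bz-\bz(x)\|_1+|F(x)|\le D\sqrt{W(\bz)}$.
\item[(ii)] In the variables $\omega x$ and $v_j^\pm:=\omega\epsilon^jp_j^\pm$, the polynomial $\omega^2W-\frac12\|\bv\|^2$ has coefficients at most $(g+2)\Lambda\epsilon$.
\end{itemize}
\end{lemma}
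\begin{proof}
Dropping the index, the bracket in $W$ can be written in the two forms
\begin{align*}
&\tfrac12(p^+)^2+\tfrac12(p^-)^2-(p^+-p^-)\xi+\tfrac12\xi^2\\
&\qquad=\tfrac12(p^+-\xi_+)^2+\tfrac12(p^--\xi_-)^2+p^+\xi_-+p^-\xi_+ .
\end{align*}
Put $\kappa:=2\epsilon^{-g-1}\sqrt{W(\bz)}$. The second form gives $|p_j^+-\xi_j(\bz)_+|+|p_j^--\xi_j(\bz)_-|\le\kappa$. Also $|\xi_{g+1}(\bz)|\le\kappa$. Let $E_j$ be the $\ell_1$-distance between $\bz$ and $\bz(x)$ over the outputs of the first $j$ gates. Then $E_0=0$, $E_j\le(1+\Lambda)E_{j-1}+\kappa$, and $E_g+|F(x)|\le(1+\Lambda)E_g+\kappa$. This proves (i).

The function $\zeta_j:=\omega\epsilon^j\xi_j$ is affine in $(\omega x,\bv)$, with coefficients at most $\Lambda\epsilon$. The first form gives
\[
\omega^2W-\tfrac12\|\bv\|^2=-\sum_{j\le g}(v_j^+-v_j^-)\zeta_j+\tfrac12\sum_{j\le g+1}\zeta_j^2 .
\]
Each coefficient is at most $\Lambda\epsilon+(g+1)\Lambda^2\epsilon^2$, which proves (ii).
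\end{proof}

Both circuits below begin with the $k$ {\em folding gates}
\begin{equation}\label{Fold}
\xi_1:=x-2^k,\qquad \xi_{j+1}:=p_j^++p_j^--2^{k-j}\quad(1\le j<k).
\end{equation}
Let $\cX:=\{1,3,\dots,2^{k+1}-1\}$, a set with $2^k$ elements.

\begin{lemma}\label{Folding}
Along the run of \eqref{Fold}, $\big||\xi_k|-1\big|=\dist(x,\cX)$ for all $x\in\bR$. If $x\in\cX$, then $\xi_1,\dots,\xi_k$ are odd integers of absolute value less than $2^k$, and
\begin{equation}\label{Digits}
x=1+\sum_{j=1}^k2^{k+1-j}d_j,\quad\text{where}\quad d_j:=\frac{1+\chi_j}2,\quad \chi_j:=\prod_{i\le j}\sign(\xi_i).
\end{equation}
Every vector in $\{\pm1\}^k$ equals $\sign(\xi_1,\dots,\xi_k)$ for exactly one $x\in\cX$.
\end{lemma}
\begin{proof}
Let $O_j$ be the set of odd integers of absolute value less than $2^{k+1-j}$. It is symmetric, and for $j<k$ its positive elements form the set $O_{j+1}+2^{k-j}$. So $\dist(\xi_j,O_j)$ does not depend on $j$. Since $O_1=\cX-2^k$ and $O_k=\{\pm1\}$, the first two claims follow.

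For $x\in\cX$, we have $\xi_j=\sign(\xi_j)(2^{k-j}+\xi_{j+1})$ for $j<k$, and $\xi_k=\pm1$. Hence $x=2^k+\sum_j2^{k-j}\chi_j$, which is \eqref{Digits}. The signs thus determine $x$, and the last claim follows by counting.
\end{proof}

\section{The proximal operator in a nearly Euclidean metric}\label{Sec3}

\subsection{Main results}

\begin{theorem}\label{MainTh}
Let $0<q<1$ and $0<\delta<1$, and let $C_0$ be as in Proposition \ref{Count}.
\begin{itemize}
\item[(i)] If $\delta^2n\le1$, then $N_q(n,\delta)\le n+1$.
\item[(ii)] For all $n$, $N_q(n,\delta)\le(n+1)\,2^{(1+C_0\sqrt\delta)\delta^2n}$.
\item[(iii)] If $n\ge4/q$, then $N_q(n,\delta)\ge2^{\lfloor\delta^2n/30\rfloor}$.
\end{itemize}
Consequently, for fixed $q$ and a sequence $\delta_n\in(0,1)$, the numbers $N_q(n,\delta_n)$ are bounded by a polynomial in $n$ if and only if $\delta_n=O(\sqrt{\log n/n})$.
\end{theorem}
\begin{proof}
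If $\delta^2n\le1$, then the sets $T(c)$ are nested by Lemma \ref{Backward}, so $|\Sigma|\le n+1$. Thus (i) and (ii) follow from Propositions \ref{Candidates} and \ref{Count}. For (iii), let $k:=\lfloor\delta^2n/30\rfloor$. If $k=0$, it is enough that $J$ has a minimizer. If $k\ge1$, apply Proposition \ref{Example} below.
\end{proof}

\begin{remark}
A metric with condition number $\kappa>1$ can be rescaled to satisfy $\|\bH-\bI\|=(\kappa-1)/(\kappa+1)$, so the theorem is a statement about condition numbers. The value of $\nu$ in (iii) can be prescribed, because replacing $(\by,\nu)$ by $(a\by,a^{2-q}\nu)$ multiplies the set \eqref{ProxDef} by $a>0$. Taking $\bA=\bH^{1/2}$ and $\bb=\bA\by$ gives an instance of \eqref{Model} with one group and at least $2^{\lfloor\delta^2n/30\rfloor}$ global solutions.
\end{remark}

\subsection{An example with exponentially many proximal points}

The energy of the folding gates can be made to vanish at $2^k$ points. In Lemma \ref{Embed}, however, the remainder $R$ is added to it and breaks all the ties. We restore them with a quadratic polynomial that agrees with $R$ at all $2^k$ points and exceeds it elsewhere by at most a fraction of the energy. This costs only $O(k)$ further gates, provided that the $\ell_1$-norms of the points form a geometric progression.

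\begin{proposition}\label{Example}
Let $k\ge1$ and $n\ge\max\{30k,4/q\}$. There are $\bH$, $\by$ and $\nu,\omega>0$ with $\|\bH-\bI\|^2\le(28k+1)/n$ such that, for every $x\in\cX$, the set $\prox^{\bH}_{\nu\|\cdot\|_1^q}(\by)$ contains a point of $\ell_1$-norm $e^{\omega x}$.
\end{proposition}
\begin{proof}
The construction depends on a small parameter $\omega>0$. The word {\em bounded} and the symbol $O(\cdot)$ refer to $\omega\to0$ with $k,n,q$ fixed.

{\em Step 1: a space of six functions.} Put
\[
\varrho(\tau):=\omega^{-3}R(\omega\tau_+),\qquad \tau(x):=\frac{e^{\omega x}-1}{\omega}\quad(x\ge0).
\]
The function $\varrho$ is convex on $\bR$. Its tangent line at $\tau(x)$ has slope $\beta(x):=\varrho'(\tau(x))$ and intercept $\alpha(x):=\varrho(\tau(x))-\beta(x)\tau(x)$. Since $1+\omega\tau(x)=e^{\omega x}$, the five functions
\begin{equation}\label{Five}
\tau(x),\qquad \frac{\tau(x)-x}{\omega},\qquad \varrho(\tau(x)),\qquad \alpha(x),\qquad \beta(x)
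\end{equation}
belong to the six-dimensional space
\[
\cV:={\rm span}\{1,\ x,\ e^{\omega x},\ e^{2\omega x},\ e^{q\omega x},\ e^{(q-1)\omega x}\}.
\]
By Taylor's formula and \eqref{Rplus}, they are bounded at each fixed $x\ge0$.

Let $\bOm$ be the $6\times6$ lower bidiagonal matrix with diagonal $\omega(0,0,1,2,q,q-1)$ and with ones on the subdiagonal. Put $\bX(x):=e^{x\bOm}\be_1$. The entries of $\bX$ lie in $\cV$, and the first entry is $1$. As $\omega\to0$, they converge to $1,x,\dots,x^5/5!$. So the matrix with columns $\bX(0),\dots,\bX(5)$ has a bounded inverse. Hence, for small $\omega$, the entries of $\bX$ form a basis of $\cV$ in which the functions \eqref{Five} have bounded coordinates.

{\em Step 2: the circuit.} Begin with the gates \eqref{Fold}. Call a function $f$ on $\cX$ {\em available} if $f(x)=\hat f(\bz(x))$ on $\cX$ for an affine function $\hat f$ that has bounded coefficients and involves only the variables introduced so far. We add gates whose inputs are such functions $\hat f$. All coefficients of the circuit therefore stay bounded, and so do all available functions.

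Set $\chi_0:=1$. For $j=1,\dots,k$, add a gate with input $\xi_j+\chi_{j-1}/2$. On $\cX$ we have $|\xi_j|\ge1$, so the outputs of this gate sum to $|\xi_j|+\chi_j/2$. This makes $\chi_j$ available. Then add a gate with input $\chi_j$, whose outputs are $d_j$ and $1-d_j$. So far there are $3k$ gates.

An available function $f$ can be multiplied by $d_j$ at the cost of one gate. Choose $L>0$, independent of $\omega$, with $|f|\le L/2$, and use the input $\chi_j+f/L$. On $\cX$, the outputs are $d_j(1+f/L)$ and $(1-d_j)(1-f/L)$. We say that these gates, and the gate with input $\chi_j$, have {\em type $j$}. They have the following properties on $\cX$.
\begin{itemize}
\item[(P1)] If $d_j=1$, the positive output is at least $1/2$ and the negative output is $0$. If $d_j=0$, the roles are exchanged.
\item[(P2)] For $f=1$, and for each $f$ that has been multiplied by $d_j$, the function $d_jf$ is a linear combination of positive outputs of type $j$. Likewise, $(1-d_j)f$ is a linear combination of negative outputs of type $j$. The coefficients are bounded.
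\end{itemize}

Let $\bM_j:=\exp(2^{k+1-j}\bOm)$, which is bounded. Define vector functions on $\cX$ by
\begin{equation}\label{Forward}
\bX_0:=\bX(1),\qquad \bX_j:=\bX_{j-1}+(\bM_j-\bI)\,d_j\bX_{j-1}\quad(j=1,\dots,k).
\end{equation}
The first entry of each $\bX_j$ is $1$. So five multiplications for each $j$ make all $\bX_j$ available. Since $\bX_j=\bM_j^{d_j}\bX_{j-1}$, formula \eqref{Digits} gives $\bX_k(x)=\bX(x)$. By Step 1, the functions \eqref{Five} are now available.

By Step 1 again, there is an available vector function $\bY_k$ such that
\begin{equation}\label{Slack}
\bY_k(x')^\top\bX(x)=\varrho(\tau(x))-\alpha(x')-\beta(x')\tau(x)\qquad(x,x'\in\cX).
\end{equation}
For $j=k,\dots,1$, define
\begin{equation}\label{BackwardRec}
\bB_j:=(\bM_j-\bI)^\top\bY_j,\qquad \bY_{j-1}:=\bY_j+d_j\bB_j .
\end{equation}
Six multiplications for each $j$ make $d_j\bB_j$ and $(1-d_j)\bB_j$ available.

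The circuit now has $g=14k$ gates. Complete it by $\xi_{g+1}:=p_k^++p_k^--1$. By Lemma \ref{Folding}, $|F(x)|=\dist(x,\cX)$ for all real $x$.

{\em Step 3: a quadratic substitute for $\varrho$.} From \eqref{Forward} and \eqref{BackwardRec},
\[
\bY_j(x')^\top\bX_j(x)-\bY_{j-1}(x')^\top\bX_{j-1}(x)=(d_j(x)-d_j(x'))\,\bB_j(x')^\top\bX_{j-1}(x).
\]
Sum over $j$. The boundary term $\bY_0(x')^\top\bX_0$ does not depend on $x$. It is zero, as one sees by taking $x=x'$, where \eqref{Slack} vanishes. Using $d-d'=(1-d')d-d'(1-d)$, we obtain for $x,x'\in\cX$
\begin{equation}\label{Factor}
\begin{split}
\varrho(\tau(x))=\alpha(x')+\beta(x')\tau(x)
&+\sum_{j=1}^k\big[(1-d_j)\bB_j\big](x')^\top\big[d_j\bX_{j-1}\big](x)\\
&-\sum_{j=1}^k\big[d_j\bB_j\big](x')^\top\big[(1-d_j)\bX_{j-1}\big](x).
\end{split}
\end{equation}
This identity factors the gaps between $2^k$ points and $2^k$ tangent lines. It is a signed analogue of the slack matrix factorizations of Yannakakis \cite{Yannakakis1991}.

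Since $(\tau(x)-x)/\omega$ is available, there is an affine function $\ell$ with bounded coefficients such that $\hat\tau(\bz):=x+\omega\ell(\bz)$ satisfies $\hat\tau(\bz(x))=\tau(x)$ on $\cX$. On the right side of \eqref{Factor}, replace each function of $x'$ by the affine function of $\bz'$ that represents it. Replace $\tau(x)$ by $\hat\tau(\bz)$, and the other functions of $x$ by the linear combinations in (P2). The result is a function $\Phi(\bz',\bz)$, affine in each argument and with bounded coefficients, such that
\begin{equation}\label{PhiConst}
\Phi(\bz(x'),\bz(x))=\varrho(\tau(x))\qquad(x,x'\in\cX).
\end{equation}
Let $\pi$ be the orthogonal projection onto the affine hull of $\{\bz(x):x\in\cX\}$, and put
\[
\Theta(\bz):=\Phi(\pi(\bz),\bz).
\]
The affine map $\pi$ is nonexpansive and fixes a bounded point. So $\Theta$ is a polynomial of degree at most two with bounded coefficients. It satisfies $\Theta(\bz(x))=\varrho(\tau(x))$ on $\cX$.

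{\em Step 4: comparison with the energy.} Let $\Lambda\ge1$ bound the coefficients of the circuit for all small $\omega$. Fix $\epsilon>0$, independent of $\omega$, such that
\begin{equation}\label{EpsChoice}
(g+2)\Lambda\epsilon\le\tfrac12\gamma_qn^{-3},\qquad \epsilon\|\bz(x)\|_1\le1\quad(x\in\cX).
\end{equation}
Let $W$ be the corresponding energy. In this step, $C$ denotes constants independent of $\omega$ and $\bz$. We claim that
\begin{equation}\label{Key}
\Theta(\bz)\le\varrho(\hat\tau(\bz))+CW(\bz)\qquad\text{for all }\bz=(x,\bp)\text{ with }\bp\ge{\bf 0}.
\end{equation}

Let $x'\in\cX$ be nearest to $x$, and put $\bz':=\bz(x')$. The run has a bounded Lipschitz constant, and $|x-x'|=|F(x)|$. So Lemma \ref{Energy}(i) gives $\|\bz-\bz'\|^2\le CW(\bz)$. By \eqref{PhiConst}, the affine function $\Phi(\cdot,\bz')$ is constant on the range of $\pi$. Therefore
\begin{align*}
\Theta(\bz)-\Phi(\bz',\bz)&=\Phi(\pi(\bz),\bz)-\Phi(\bz',\bz)-\Phi(\pi(\bz),\bz')+\Phi(\bz',\bz')\\
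&\le C\,\|\pi(\bz)-\bz'\|\,\|\bz-\bz'\|\le CW(\bz).
\end{align*}

It remains to bound $\Phi(\bz',\bz)$. If $d_j(x')=1$, the $j$-th term of the first sum in \eqref{Factor} vanishes, and that of the second sum involves only negative outputs of type $j$. If $d_j(x')=0$, only positive outputs of type $j$ remain. By (P1), the difference $\Phi(\bz',\bz)-\alpha(x')-\beta(x')\hat\tau(\bz)$ is thus a bounded linear combination of outputs that vanish at $\bz'$ and whose partners in the same gate are at least $1/2$ at $\bz'$. Let $z_i$ be such an output and $z_l$ its partner. Then
\[
0\le\tfrac12z_i\le z_iz_l'=z_iz_l+(z_i-z_i')(z_l'-z_l)\le CW(\bz),
\]
because $z_iz_l\le\epsilon^{-2g}W(\bz)$. Finally, $\alpha(x')+\beta(x')\hat\tau(\bz)\le\varrho(\hat\tau(\bz))$ by convexity. This proves \eqref{Key}.

{\em Step 5: the metric.} Let $m:=2g=28k\le n-2$, and introduce the variables
\[
t:=\omega\hat\tau(\bz),\qquad v_j^\pm:=\omega\epsilon^jp_j^\pm .
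\]
As functions of $(\omega x,\bv)$, both $t-\omega x=\omega^2\ell$ and $\omega^3\Theta$ have coefficients $O(\omega)$. So for small $\omega$, the map $\bz\mapsto(t,\bv)$ is an affine bijection that takes $\{\bp\ge{\bf 0}\}$ onto $\{\bv\ge{\bf 0}\}$. By Lemma \ref{Energy}(ii) and \eqref{EpsChoice}, the polynomial
\[
\Pi(t,\bv):=\omega^2W(\bz)-\omega^3\Theta(\bz)-\tfrac12\|\bv\|^2
\]
has coefficients at most $\frac12\gamma_qn^{-3}+O(\omega)$. Fix $\omega$ so small that Lemma \ref{Embed} applies and $C\omega\le1$, with $C$ from \eqref{Key}. For all $t\in\bR$ and $\bv\ge{\bf 0}$,
\[
\Psi(t,\bv)=\omega^2W(\bz)+\omega^3\big(\varrho(\hat\tau(\bz))-\Theta(\bz)\big)\ge\omega^2(1-C\omega)W(\bz)\ge0 .
\]
Hence $J\ge J_0$ on $\bR^n$ by Lemma \ref{Embed}(ii).

At $\bz=\bz(x)$ with $x\in\cX$, we have $\Psi=0$. Moreover, $t=e^{\omega x}-1\ge\omega\ge\|\bv\|_1$ by \eqref{EpsChoice}. Lemma \ref{Embed}(i) gives a point $\bu$ with $\|\bu\|_1=e^{\omega x}$ and $J(\bu)=J_0$. This point is a global minimizer.
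\end{proof}

\subsection{The role of the power law}

The space $\cV$ is finite-dimensional and invariant under translation because the penalty is an exact power. Some structure of this kind is indispensable. For almost every perturbation in the following family, the number of ties is limited by the number of data.

\begin{proposition}\label{Generic}
Let $N:=(n^2+3n+6)/2$. For $\bth\in(0,\infty)^{2N}$, define the increasing concave function
\[
f_\bth(a):=a^q+\sum_{i=1}^{2N}\theta_i(1-e^{-ia}),\qquad a\ge0 .
\]
For almost every $\bth$, the following holds for all positive definite $\bH$, all $\by$ and all $\nu>0$: the function $\nu f_\bth(\|\bu\|_1)+\frac12(\bu-\by)^\top\bH(\bu-\by)$ has at most $N$ global minimizers on $\bR^n$.
\end{proposition}
\begin{proof}
Suppose that some $\bH,\by,\nu$ give $N$ distinct nonzero minimizers $\bu^1,\dots,\bu^N$, with optimal value $J^*$. Let $a_j:=\|\bu^j\|_1$ and $\bsig^j:=\sign\bu^j$. As in Proposition \ref{Candidates}, $\bu^j=\bu(c_j)$ with $c_j=\nu f_\bth'(a_j)$. In particular, the $a_j$ are distinct.

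Fix the patterns $\bsig^j$. By \eqref{Segment}, $c_j$ and $\bu^j$ are then smooth functions of $(\bH,\by,a_j)$. The conditions
\[
\nu f_\bth'(a_j)=c_j,\qquad \nu f_\bth(a_j)=J^*-\tfrac12(\bu^j-\by)^\top\bH(\bu^j-\by)\qquad(j\in[N])
\]
form a square linear system for $\bth$. It is nonsingular. Indeed, a polynomial $\sum_i\theta_i(1-w^i)$ with double zeros at the $N$ points $e^{-a_j}$ also vanishes at $1$, so it is identically zero.

Thus $\bth$ is a smooth function of $(\bH,\by,\nu,J^*,a_1,\dots,a_N)$. This tuple ranges over an open set of dimension $n(n+1)/2+n+2+N=2N-1$, whose image is a null set in $\bR^{2N}$. There are finitely many choices of patterns, so the claim follows.
\end{proof}

\section{Computational complexity}\label{Sec4}

Theorem \ref{MainTh} limits any description of the whole proximal set. The same quantity $\delta^2n$ governs the cost of evaluating its optimal value, the Moreau envelope. Fix a rational $q$. The {\em envelope problem} asks, for rational $\bH,\by,\nu$ and $J_1$ with $\|\bH-\bI\|<1$, whether $\min J\le J_1$.

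We use the Exponential Time Hypothesis (ETH) through the following consequence \cite{IPZ2001}: satisfiability of 3-CNF formulas with $k$ variables and $l$ clauses cannot be decided in time $2^{o(k+l)}$.

\begin{theorem}\label{Complexity}
Let $q\in(0,1)$ be a fixed rational number, and let $L$ denote the input length.
\begin{itemize}
\item[(i)] On instances with $\|\bH-\bI\|\le\delta$, the envelope problem can be solved in time $2^{O(\delta^2n)}L^{O(1)}$.
\item[(ii)] Let $K(n)\in\{0,\dots,n-1\}$ be computable in time polynomial in $n$, with $K(n+1)\le K(n)+1$ and $K(n)/\log n\to\infty$. Under ETH, the instances with $n\|\bH-\bI\|^2\le K(n)$ cannot be solved in time $2^{o(K(n))}L^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{KKT} and \eqref{Segment}, the interval $I_\bsig$ can be computed from $\bsig$ in polynomial time. For rational $c$, the vector $\bu(c)$ solves a convex quadratic program, so it can be computed exactly in polynomial time \cite{Kozlov1980}. Start with $I_{\bf 0}$. While part of $(0,\infty)$ is uncovered, compute $\bu(c)$ at the midpoint of an uncovered component and add the interval of its pattern. Each round finds a new element of $\Sigma$.

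By Proposition \ref{Candidates}, $\min J=\min_{c>0}J(\bu(c))$. The value $J({\bf 0})$ is rational. For $\bsig\ne{\bf 0}$, substitute $b_\bsig-cs_\bsig=w^h$ with $w>0$, where $h$ is the denominator of $q$. The conditions $c\in I_\bsig$ and $J(\bu(c))\le J_1$ become polynomial inequalities of bounded degree in the single variable $w$. Their solvability is decidable in polynomial time. Proposition \ref{Count} now gives (i).

(ii) Take a 3-CNF formula with $k$ variables and $l$ clauses, with no literal repeated in a clause, and put $g:=k+l$. Begin with the gates \eqref{Fold}. Associate $p_j^+$ with the $j$-th variable and $p_j^-$ with its negation. For each clause, add a gate whose input is $1$ minus the sum of the outputs associated with its literals. Let $\xi_{g+1}$ be the sum of the positive outputs of the clause gates.

If the formula is satisfiable, Lemma \ref{Folding} gives $x\in\cX$ whose signs encode a satisfying assignment. Every clause gate then has a nonpositive input, so $F(x)=0$. Suppose instead that it is unsatisfiable, and let $x\in\bR$. Declare variable $j$ true when $\xi_j>0$. Some clause is false, its gate has input $1$, and so $F(x)\ge1$.

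Let $n$ be the least integer with $K(n)\ge2g+1$. Then $K(n)=2g+1$, $n\ge2g+2$ and $n=2^{o(g)}$. We may assume that $g$ is so large that $n\ge4/q$. Put
\[
\Lambda:=2^k,\qquad \epsilon:=\frac{\gamma_q}{(g+2)\Lambda n^3},\qquad \omega:=8^{-k-2}D^{-2},
\]
with $D$ from Lemma \ref{Energy}. Apply Lemma \ref{Embed} with $m=2g$, $t=\omega x$ and $\Pi=\omega^2W-\frac12\|\bv\|^2$, as Lemma \ref{Energy}(ii) permits. In time polynomial in $n$, this produces a rational instance with $n\|\bH-\bI\|^2\le K(n)$ and $\Psi=R(t_+)+\omega^2W$.

In the unsatisfiable case, Lemma \ref{Energy}(i) gives $W\ge D^{-2}$ whenever $\bp\ge{\bf 0}$. Hence $\min J\ge J_0+\omega^2D^{-2}$. In the satisfiable case, take $x\in\cX$ with $F(x)=0$. Its run has $W=0$ and $\|\bv\|_1\le3g\Lambda\epsilon\omega\le\omega\le t$. By Lemma \ref{Embed}(i) and \eqref{Rplus},
\[
\min J\le J_0+\omega^38^{k+1}=J_0+\tfrac18\omega^2D^{-2}.
\]
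So the threshold $J_1:=J_0+\frac12\omega^2D^{-2}$ separates the two cases. An algorithm with the running time in (ii) would decide satisfiability in time $2^{o(g)}$, contrary to ETH.
\end{proof}

\section{Conclusions and remarks}\label{Sec5}

The description of the proximal operator of $\|\cdot\|_1^q$ by at most $n+1$ candidates extends to every metric with $\|\bH-\bI\|\le n^{-1/2}$. A list of polynomial length exists up to $\|\bH-\bI\|=O(\sqrt{\log n/n})$. By Theorem \ref{MainTh}, no characterization of this kind covers all metrics at a distance of larger order, because the proximal set itself can be too large. This obstruction is unconditional and holds for every fixed $q\in(0,1)$, including the values $1/2$ and $2/3$ for which \cite{Lin2024} gives the candidates in closed form.

The exponent is determined only up to a constant factor. For small $\delta$, our bounds place the coefficient of $\delta^2n$ between $1/30$ and $1+O(\sqrt\delta)$, and we have not tried to optimize the first constant. The examples also use exponentially small scales. They concern exact or high-precision evaluation in the worst case, and they do not exclude efficient approximation at moderate accuracy.

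\end{document}
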